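# Identifying Non-Degenerate Mutual Exclusivity Models: A Short Proof for Four or More Genes and a Counterexample for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Alterations of genes in one cancer pathway often exclude each other. Szczurek and Beerenwinkel modeled such patterns with four parameters: coverage γ, impurity δ, false positive rate α, and false negative rate β. Their main mathematical result states that these parameters are identifiable for sets of n ≥ 3 genes. That statement cannot be proved as it stands, because it is false for n = 3: no interior parameter vector is identifiable, even locally. Here, we give a short, elementary proof of the corrected statement. For every n ≥ 4, the parameters are globally identifiable in the range 0 < γ < 1, δ > 0, α + β < 1. The proof checks the sign of one quartic polynomial and then reads off the parameters from explicit formulas. Among models with α + β < 1, this range contains every identifiable parameter vector except one corner point. For n ≥ 5 and 0 < γ, δ < 1, it suffices that α + β ≠ 1. Finally, in the first range, the original threshold n ≥ 3 is valid whenever one of the two error rates is known.

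## Author Summary

Two alterations recorded in the same tumor may be a real exception to mutual exclusivity, or one of them may be a measurement error. A statistical model can separate these explanations only if different parameter values lead to different distributions of the data. We examine this requirement for a published model of mutual exclusivity. Apart from degenerate cases, and provided that alteration calls are better than random, four genes are sufficient, and the proof takes a few lines. Three genes are not sufficient when both error rates are unknown, however many patients are observed.

## Introduction

Mutually exclusive alterations are widely used as evidence that genes act in a common cancer pathway [1,2]. Szczurek and Beerenwinkel [3] introduced a generative model of such patterns that distinguishes true impurity from observation errors. Estimation in this model relies on identifiability, meaning that the distribution of the observations determines the parameters. Proposition 1 of [3] asserts identifiability for three or more genes, with no stated restriction on the parameters.

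The argument for that proposition is in the supplement of [3], which we were not able to consult. As we recall it, it computes the rank of a Jacobian matrix, a method that by itself addresses only local identifiability. Nothing below depends on this recollection. We know of no other proof for this model.

Related problems have been studied through moments. For mixtures of binomial distributions, moment estimation and identifiability go back to Blischke [4] and Teicher [5]. The moment equations that arise here form a confluent Prony system, as analyzed by Batenkov and Yomdin [6]. Applied to these equations, Prony's method uses moments up to order five, and hence five genes. Their factorization of the Jacobian through a confluent Vandermonde matrix applies with four moments, but yields only local uniqueness. Grosdos Koutsoumpelias and Wageringel [7] treated a larger family, mixtures of two first-order local Dirac measures, by computer elimination with five and six moments.

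Here, we obtain global uniqueness from four moments, for parameters with 0 < γ < 1, δ > 0 and α + β < 1. Two ideas are borrowed. Testing moments against a polynomial that vanishes at the unknown nodes is Prony's idea (see [6]). Giving that polynomial a double root and arguing from its sign is familiar from the Chebyshev–Markov theory of moments [8]. What we add is the observation that, in this model, the two terms that survive the test cannot cancel. The resulting proof needs no Jacobian, determinant, or elimination, and it uses no result from the literature. We also disprove the case of three genes, and recover it when one error rate is known.

## Results

### Identifying the parameters with unknown error rates

In the model of [3], a patient is covered by the pattern with probability γ. In a covered patient, one of the n genes is chosen uniformly and altered, and each remaining gene is altered with probability δ. An uncovered patient has no alterations. Each gene is then recorded with false positive rate α and false negative rate β (Methods).

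We write θ = (γ, δ, α, β). The parameters are *identifiable on a set* if distinct vectors in that set give distinct distributions of the record of a patient. We call the vectors in

$$\Theta=\{\theta\in[0,1]^4:\ 0<\gamma<1,\ \ \delta>0,\ \ \alpha+\beta<1\}$$

*non-degenerate*. The last condition says that an altered gene is more likely to be called altered than an unaltered gene is. Either error rate may be zero.

**Proposition 1** For n ≥ 4, the parameters are identifiable on Θ.

The complete proof is in Methods. The remaining propositions examine the assumptions, and the proof of Proposition 1 does not use them.

### Identifying the parameters with three genes

The probability of a record depends only on its number of ones. For three genes, this leaves four probabilities subject to one normalization, so there are three degrees of freedom for four parameters. Identifiability indeed fails throughout the interior of the parameter space (Methods).

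**Proposition 2** For n = 3, every neighborhood of every θ ∈ (0,1)⁴ contains infinitely many parameter vectors with the same distribution as θ.

Thus the case n = 3 of the proposition in [3] is false, whether identifiability is understood globally, generically, or locally. Table 1 shows how large the ambiguity can be. A nearly exclusive pattern has the same distribution as one in which all three genes are always truly altered together.

**Table 1. Two vectors in Θ with the same distribution for three genes.**

| γ | δ | α | β | m₁ | m₂ | m₃ |
|---|---|---|---|---|---|---|
| 0.25 | 0.1 | 0.08 | 0.12 | 4/25 | 19/25² | 94/25³ |
| 0.75 | 1 | 0.04 | 0.80 | 4/25 | 19/25² | 94/25³ |

$m_j$: probability that j given genes are all recorded as altered (equation 1). These values determine the distribution.

### Identifying the parameters with one known error rate

Fixing either error rate restores the threshold stated in [3] (Text S1, below).

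**Proposition 3** For n ≥ 3, the parameters are identifiable on every subset of Θ on which α is constant, and on every subset of Θ on which β is constant.

### Identifying the parameters outside the non-degenerate range

Finally, we determine how far the restriction to Θ can be relaxed (Text S1).

**Proposition 4** Let Ω = {θ ∈ [0,1]⁴ : α + β < 1}.

(a) For n ≥ 4, a vector θ ∈ Ω is the only vector in Ω with its distribution if and only if θ ∈ Θ or θ = (1,0,0,0).

(b) On the set {θ ∈ [0,1]⁴ : 0 < γ < 1, 0 < δ < 1, α + β ≠ 1}, the parameters are identifiable for n ≥ 5, but not for n = 4.

## Discussion

This note corrects the identifiability theorem of [3] and gives a short proof of the corrected form. Each departure from the published statement is necessary. Proposition 2 excludes three genes. Proposition 4 accounts for the conditions on γ and δ, and shows that for four genes α + β < 1 cannot be weakened to α + β ≠ 1. If α + β = 1, the records carry no information on γ or δ for any n.

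The counterexample does not affect the two data analyses in [3]. The glioblastoma analysis used four genes with both error rates set to zero, and the pan-cancer analysis used five genes with β = 0.

Our results concern exact distributions and give no bound on the number of patients needed. The recovery formulas divide by quantities that tend to zero with δ. This is consistent with the difficulty, reported in [3], of estimating all four parameters for patterns of low impurity.

## Materials and Methods

### Moments of the mutual exclusivity model

Let $Y=(Y_1,\dots,Y_n)\in\{0,1\}^n$ be the record of one patient, and put

$$b=1-\beta,\qquad d=\alpha+\delta(b-\alpha),\qquad w=\frac{\gamma(b-d)}{n}.$$

The model assigns the following distribution to Y. With probability 1 − γ, the entries are independent Bernoulli(α) variables. With probability γ, one position is chosen uniformly. Given that choice, the entries are independent, Bernoulli(b) at the chosen position and Bernoulli(d) elsewhere. For θ ∈ Θ, we have α < d ≤ b and w ≥ 0.

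The chosen position lies among the first j with probability j/n. Hence, for 1 ≤ j ≤ n,

$$m_j:=P(Y_1=\dots=Y_j=1)=(1-\gamma)\alpha^j+\gamma\Big[\Big(1-\frac jn\Big)d^j+\frac jn\,b\,d^{j-1}\Big].\tag{1}$$

Define a linear functional L on polynomials of degree at most n by $L(1)=1$ and $L(x^j)=m_j$. Equation 1 then reads

$$L(p)=(1-\gamma)\,p(\alpha)+\gamma\,p(d)+w\,p'(d).\tag{2}$$

The distribution of Y determines L. Conversely, the distribution is symmetric in the genes, so inclusion–exclusion shows that a record with k ones has probability $L\big(x^k(1-x)^{n-k}\big)$. Two parameter vectors therefore have the same distribution exactly when they have the same L. Quantities belonging to a second vector $\tilde\theta$ carry a tilde.

### Identifiability for four or more genes

**Proof of Proposition 1.** Let $\theta,\tilde\theta\in\Theta$ satisfy $L=\tilde L$.

*Step 1: $d=\tilde d$.* Otherwise, we may assume $\tilde d<d$. Since n ≥ 4, both functionals can be applied to

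$$p(x)=(x-\alpha)(x-\tilde\alpha)(x-\tilde d)^2.$$

Equation 2 gives $\tilde L(p)=0$. All roots of p are smaller than d, so p(d) > 0 and p′(d) > 0. Hence $L(p)=\gamma p(d)+wp'(d)>0$, a contradiction.

*Step 2: L and d determine θ.* Put $M_j=L\big((x-d)^j\big)$. By equation 2,

$$M_1=(1-\gamma)(\alpha-d)+w,\qquad M_2=(1-\gamma)(\alpha-d)^2,\qquad M_3=(1-\gamma)(\alpha-d)^3.\tag{3}$$

Since 0 < γ < 1 and d ≠ α (and so b ≠ α), we obtain in turn

$$\alpha=d+\frac{M_3}{M_2},\qquad \gamma=1-\frac{M_2^3}{M_3^2},\qquad b=d+\frac n\gamma\Big(M_1-\frac{M_2^2}{M_3}\Big),\qquad \delta=\frac{d-\alpha}{b-\alpha},\tag{4}$$

and β = 1 − b. Thus $\theta=\tilde\theta$. ∎

For later use, note that Step 2 requires only n ≥ 3, 0 < γ < 1 and d ≠ α.

### Non-identifiability for three genes

**Proof of Proposition 2.** If α + β = 1, then b = d = α, and γ and δ can be varied without changing the distribution.

Otherwise, d ≠ α. For t near d, define θ(t) by equations 4, with t in place of d and $L\big((x-t)^j\big)$ in place of $M_j$. The denominators are nonzero at t = d, and θ(d) = θ. So, for t close to d, the vector θ(t) is defined, depends continuously on t, and lies in (0,1)⁴.

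By the last of equations 4, the value of d belonging to θ(t) is t. These vectors are therefore distinct. Substituting equations 4 back into equations 3 shows that the functional of θ(t) agrees with L on $x-t$, $(x-t)^2$ and $(x-t)^3$. It also agrees with L on constants. For n = 3 these polynomials span the domain of L, so θ(t) and θ have the same distribution. ∎

## Supporting Information

### Text S1. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Let $\theta,\tilde\theta\in\Theta$ satisfy $L=\tilde L$. By Step 2, it suffices to show $d=\tilde d$.

If $\alpha=\tilde\alpha$, Step 1 applies unchanged to the cubic $(x-\alpha)(x-\tilde d)^2$.

If $\beta=\tilde\beta$, put A = b − α and D = b − d, and likewise for $\tilde\theta$. We may assume $0<A\le\tilde A$. For any polynomial q of degree at most n, equation 2 gives

$$L\big(q(b-x)\big)=(1-\gamma)\,q(A)+\gamma\Big(q(D)-\frac Dn\,q'(D)\Big).\tag{5}$$

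For u > 0, let

$$q(u)=n\,u^n\int_u^{\tilde A}\frac{(t-\tilde D)^2}{t^{n+1}}\,\mathrm dt.$$

Since n ≥ 3, the integrand has no term in 1/t. Thus q is a polynomial, namely a linear combination of $1,u,u^2,u^n$. It satisfies $q(\tilde A)=0$ and q(A) ≥ 0. Differentiation gives the polynomial identity

$$q(u)-\frac un\,q'(u)=(u-\tilde D)^2.$$

Applying equation 5 to both vectors, we find

$$0=\tilde L\big(q(b-x)\big)=L\big(q(b-x)\big)=(1-\gamma)\,q(A)+\gamma\,(D-\tilde D)^2.$$

Both summands are nonnegative. Hence $D=\tilde D$, that is, $d=\tilde d$. ∎

**Proof of Proposition 4(a).** The vectors in Ω outside Θ are those with γ ∈ {0,1} or δ = 0.

*Vectors in Θ are unique.* By Proposition 1, we need only compare θ ∈ Θ with $\tilde\theta\in\Omega\setminus\Theta$. For the latter, equation 2 reduces to $\tilde L(p)=p(t)+\tilde w\,p'(t)$ for a single point t. So $\tilde L$ vanishes on multiples of $(x-t)^2$. If $L=\tilde L$, then

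$$0=L\big((x-t)^2(x-d)^2\big)=(1-\gamma)(\alpha-t)^2(\alpha-d)^2,$$

which forces t = α. But $L\big((x-\alpha)^2\big)=\gamma(d-\alpha)^2+2w(d-\alpha)>0$, a contradiction.

*The vector (1,0,0,0) is unique.* Under its distribution, Y always has exactly one nonzero entry. Any vector with this distribution has γ = 1, because an uncovered patient shows all zeros or all ones with positive probability. The number of ones is then a sum of one Bernoulli(b) and n − 1 Bernoulli(d) variables, all independent. This sum is always 1 only if b = 1 and d = 0, which gives α = β = δ = 0.

*No other vector is unique.* There are three cases.

- If γ = 0, then δ has no effect on the distribution.
- If γ = 1 and d > 0, the distribution depends only on b and d. These are preserved by taking any α ∈ [0,d) together with δ = (d − α)/(b − α).
- In all remaining cases, δ = 0 and γ > 0, and at least one of γ and b is smaller than 1. The distribution depends only on α and the product γ(b − α). One factor can be slightly increased and the other decreased, keeping α and the product fixed. ∎

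**Proof of Proposition 4(b).** On the stated set, d ≠ α and w ≠ 0. Let n ≥ 5, and suppose that $L=\tilde L$ but $d\ne\tilde d$. Put

$$p(x)=(x-\tilde d)^2\prod_{s\in\{\alpha,\tilde\alpha,d\}}(x-s),$$

where each distinct value of s is used once. Then p has degree at most five, and d is a simple root. Equation 2 gives $\tilde L(p)=0$ and $L(p)=wp'(d)\ne0$, a contradiction. So $d=\tilde d$, and Step 2 gives $\theta=\tilde\theta$. This is the usual uniqueness argument for Prony systems (compare [6]).

For n = 4, take

$$\theta=\big(\tfrac12,\tfrac1{13},\,0.42,\,0.06\big),\qquad \tilde\theta=\big(\tfrac12,\tfrac1{13},\,0.58,\,0.94\big).$$

Then $(\alpha,d,w)=(0.42,\,0.46,\,0.06)$ and $(\tilde\alpha,\tilde d,\tilde w)=(1-\alpha,\,1-d,\,-w)$. Hence $\tilde L(p(x))=L(p(1-x))$. The two functionals agree on even powers of $x-\tfrac12$ and take opposite values on odd powers. The two odd powers of degree at most four give

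$$L\big(x-\tfrac12\big)=-0.04-0.02+0.06=0,$$

$$L\big((x-\tfrac12)^3\big)=(-256-32+288)\cdot10^{-6}=0.$$

Therefore $L=\tilde L$, although $\theta\ne\tilde\theta$. ∎
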